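# Maximum Entropy Kernels on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two measures can be compared through the entropies of their projections, and of the projection of their mean, on an exponential family. The resulting kernel is Laplace's approximation of a positive definite kernel, so one expects it to be nearly positive definite when its width parameter is large. We determine for which exponential families on a finite set this is true. The marginal polytope must be simple, and every simple polytope occurs. For lattice models with a normal toric variety, the condition is that the variety be smooth. For arbitrary features, validity under every base measure is equivalent to a finite geometric condition with a sharp constant, equal to 3. For instance, a model on the four vertices of a trapezoid qualifies exactly when neither parallel side is more than three times as long as the other.

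**Keywords:** kernels on measures, Jensen divergence, exponential families, simple polytopes, toric varieties

## 1. Introduction

Texts, sequences and other structured objects are often summarized by histograms, and histograms by the means of a few features. Kernel methods require a positive definite (p.d.) similarity between such summaries. Cuturi, Fukumizu and Vert (2005) showed that entropy provides one, both for complete histograms and for Gaussian summaries. For a general exponential family they applied Laplace's method to a Bayesian mixture and obtained, in their Equation (6),

$$k_\beta(\eta,\eta')=\exp\Big(-\beta\big[\chi(\eta)+\chi(\eta')-2\chi\big(\tfrac{\eta+\eta'}2\big)\big]\Big).\tag{1}$$

Here $\eta,\eta'$ are the feature means of the two measures, and $-\chi(\eta)$ is the largest entropy compatible with $\eta$. They recommend taking $\beta$ large, so that the kernel inherits positive definiteness from the mixture.

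Later work addresses exact positive definiteness. Acharyya et al. (2013) relate Hilbertian Jensen divergences to infinitely divisible laws. Letac (2022) asks when $e^\chi$ is a Laplace transform, that is, when the family has a *dual*, and settles many examples. Yahata (2026) finds all $t$ for which $e^{t\chi}$ is a Laplace transform when the family is simple quadratic. The only finitely supported type in that class is the multinomial. In universal coding, Xie and Barron (2000) and Takeuchi and Barron (2024) correct Jeffreys' prior near the boundary for multinomial and one-dimensional families, and Barron et al. (2014) represent the maximized likelihood as a signed mixture.

We ask a question that the derivation of (1) raises and that seems not to have been considered: *for which families does $k_\beta$ approach the set of p.d. kernels as $\beta\to\infty$?* Around an interior point, $k_\beta$ converges after rescaling to a Gaussian kernel. At distance $1/\beta$ from the boundary, some expected counts stay bounded and the limit is instead the entropy kernel of a Poisson model. We prove that these limits are the only obstruction, and we analyze them.

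The outcome is a condition on the set $A$ of feature vectors. Cut $A$ by a hyperplane, and consider the points on the hyperplane modulo the affine hull of those strictly above it. The kernel is asymptotically p.d. for every base measure if and only if, for every cut, these points lie on linearly independent rays and their lengths on each ray differ by a factor of at most 3. We also give the criterion for a fixed base measure. As a by-product, a finitely supported measure can have a dual only if its convex hull is a simple polytope.

Section 2 fixes notations. Section 3 studies Poisson models, and Section 4 obtains them as limits of (1). The characterization is proved in Section 5 and made explicit for lattice, graphical and polygonal models in Section 6. Section 7 returns to Bayesian mixtures.

## 2. Notations and Framework: Projected Entropy Kernels

This section recalls the standard facts we use and defines the property under study.

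### 2.1 Exponential Families on a Finite Set

Let $\nu$ be a positive measure with full support on a finite set $\mathcal X$. Let $f:\mathcal X\to\mathbb R^s$, $s\ge1$, be a feature map whose image $A$ affinely spans $\mathbb R^s$, and put $w_a=\nu(f^{-1}(a))$. A probability measure $\mu$ is represented by $\eta=\mu[f]$, a point of the *marginal polytope* $P=\operatorname{conv}A$. Define

$$\chi(\eta)=\min\Big\{\sum_a p_a\log\frac{p_a}{w_a}\;:\;p\ge0,\ \sum_a p_a=1,\ \sum_a p_a\,a=\eta\Big\}.$$

The minimizer $p(\eta)$ is continuous on $P$, and its support consists of the points of $A$ in the smallest face containing $\eta$. In the interior $P^\circ$ we have $p_a(\eta)\propto w_ae^{\theta\cdot a}$ with $\theta=\nabla\chi(\eta)$, and $\nabla^2\chi(\eta)$ is the inverse covariance matrix of $p(\eta)$ (Barndorff-Nielsen, 1978).

For each facet $F$ we fix an affine function $\ell_F$ that vanishes on $F$ and is positive on $P^\circ$. The polytope is *simple* if each face of codimension $r$ lies in exactly $r$ facets.

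For a convex function $\phi$ that is smooth in the interior of its domain, write

$$J_\phi(u,u')=\phi(u)+\phi(u')-2\phi\big(\tfrac{u+u'}2\big)=\int_0^1\bar t\;\nabla^2\phi(u_t)[u'-u]\,dt,\tag{2}$$

where $u_t=(1-t)u+tu'$, $\bar t=\min(t,1-t)$ and $H[v]=H[v,v]$. The integral formula applies when the open segment is interior. Thus $k_\beta=e^{-\beta J_\chi}$.

### 2.2 Asymptotic Positive Definiteness

We use two classical theorems.

- **Schoenberg's theorem** (Berg et al., 1984, Chapter 3). A symmetric kernel $J$ vanishing on the diagonal is negative definite (n.d.) if and only if $e^{-tJ}$ is p.d. for all $t>0$. In that case $\sqrt J$ satisfies the triangle inequality.
- **Widder's theorem** (Widder, 1941, Chapter VI). If $\varphi$ is continuous on an open interval and $\varphi(\frac{x+y}2)$ is p.d., then $\varphi$ is the two-sided Laplace transform of a positive measure. If the interval is $(0,\infty)$ and $\varphi(\infty)=0$, then $\varphi$ is completely monotone.

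Exact positive definiteness can fail on three points. For $A=\{-1,0,1\}$ and $w=(1,4,1)$, one computes

$$\chi''(\eta)=\frac1{1-\eta^2}\Big(1+\frac2{\sqrt{1+3\eta^2}}\Big).$$

If some $k_\beta$ were p.d., Widder's theorem applied to $e^{2\beta\chi}$ would make $\chi''$ meromorphic on $|\operatorname{Re}\eta|<1$. But it branches at $\pm i/\sqrt3$. We therefore ask only for approximate positivity.

**Definition 1** *Let $\delta_\beta=\inf_K\sup_{P\times P}|k_\beta-K|$, where $K$ ranges over all p.d. kernels on $P$. The model is* asymptotically p.d. *if $\delta_\beta\to0$ as $\beta\to\infty$.*

## 3. The Entropy Kernel of a Poisson Model

We first study the kernels that will appear as limits. Let $B$ be a finite set of nonzero vectors spanning a Euclidean space $E$, with weights $\lambda_b>0$. Let $\mathcal C$ be the convex cone generated by $B$, and put

$$\kappa(\theta)=\sum_b\lambda_b(e^{\theta\cdot b}-1),\qquad d(x,\lambda)=x\log\frac x\lambda-x+\lambda .$$

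The map $\nabla\kappa$ is a diffeomorphism from $E$ onto $\mathcal C^\circ$. If $u=\nabla\kappa(\theta)$ and $q_b=\lambda_be^{\theta\cdot b}$, then the Legendre transform $\Phi$ of $\kappa$ satisfies

$$u=\sum_b q_bb,\qquad\Phi(u)=\sum_b d(q_b,\lambda_b),\qquad\nabla^2\Phi(u)^{-1}=\sum_b q_b\,bb^\top.$$

**Definition 2** *The Poisson model $(B,\lambda)$ is* Hilbertian *if $J_\Phi$ is n.d. on $\mathcal C^\circ$.*

### 3.1 Reduction to Rays

The next proof adapts the classical observation that a nonnegative matrix with a nonnegative inverse is monomial.

**Proposition 3** *If $(B,\lambda)$ is Hilbertian, then $B$ lies on linearly independent rays.*

**Proof** Write $H=\nabla^2\Phi$. The kernel $\Phi(\frac{u+u'}2)$ is nonnegative on coefficients that sum to zero. Applying this to difference quotients in a direction $v$ shows that $H(\frac{u+u'}2)[v]$ is p.d. Hence $u\mapsto H(u)[v]$ is log-convex, and therefore convex.

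Call $v\in\mathcal C^\circ$ generic if it lies in no proper subspace spanned by elements of $B$. For such $v$ we have $H(u+tv)\to0$ as $t\to\infty$. Indeed, along any subsequence on which each $q_b$ converges in $[0,\infty]$, the vectors $b$ with $q_b\to\infty$ span a space containing $v$, so they span $E$.

Let $v,v'$ be generic. The function $t\mapsto H(u+tv')[v]$ is convex and tends to zero, so it is nonincreasing. By symmetry of third derivatives,

$$\partial_vH[v,v']=\partial_{v'}H[v,v]\le0\quad\text{on }\mathcal C^\circ .$$

Since $H(u+tv)[v,v']\to0$, it follows that $H(u)[v,v']\ge0$. By density, $H(u)$ maps $\mathcal C$ into the dual cone $\mathcal C^*$.

The inverse $V=\sum q_bbb^\top$ maps $\mathcal C^*$ into $\mathcal C$. Hence $V\mathcal C^*=\mathcal C$, and both cones are pointed with nonempty interior. If $m$ is extreme in $\mathcal C^*$, then $Vm=\sum q_b(m\cdot b)b$ is extreme in $\mathcal C$, so all $b$ with $m\cdot b>0$ lie on one ray. Choose a basis of $E$ among the extreme vectors of $\mathcal C^*$. Every $b$ is positive on one of them, so $B$ lies on $\dim E$ rays. These are independent because $B$ spans $E$. ■

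When $B$ lies on independent rays, $\Phi$ is a sum of functions of one coordinate each. The model is then Hilbertian if and only if each ray is.

### 3.2 The Constant 3

For $B\subset(0,\infty)$, call $\max B/\min B$ the *spread* of $B$. Here $\Phi''(u)$ is comparable to $1/u$, so $\Phi$ extends continuously to $0$.

**Proposition 4** *Let $B\subset(0,\infty)$.*

*(i) The model is Hilbertian if and only if $\Phi''$ is completely monotone.*

*(ii) If the spread is at most 3, the model is Hilbertian for all weights.*

*(iii) If the spread exceeds 3, the model is not Hilbertian for some weights. If moreover $B$ has two points, it is Hilbertian for no weights.*

**Proof** (i) If the model is Hilbertian, then $\Phi''(\frac{u+u'}2)$ is p.d. as above, and Widder's theorem applies. Conversely, $\Phi''(u)=\int e^{-ux}d\gamma(x)$ gives the n.d. kernel

$$J_\Phi(u,u')=\int(e^{-ux/2}-e^{-u'x/2})^2x^{-2}\,d\gamma(x).$$

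(ii) Negative definiteness survives rescaling and pointwise limits, so we may assume $B\subset(1,3)$. Write $U(\theta)=\kappa'(\theta)=\sum c_be^{b\theta}$ with $c_b>0$, so that $\Phi'=U^{-1}$.

On the strip $S=\{|\operatorname{Im}\theta|\le\pi/2\}$, the function $e^{-2\theta}U(\theta)$ has positive real part. Thus $G=\log U$ is holomorphic there, and $\operatorname{Im}G$ lies between $(\min B)\operatorname{Im}\theta$ and $(\max B)\operatorname{Im}\theta$. In particular $\operatorname{Im}G>\pi/2$ on the upper edge and $\operatorname{Im}G<-\pi/2$ on the lower edge. Also $\operatorname{Re}G\to\pm\infty$ uniformly at the two ends. By the argument principle, $G$ takes each value of $S$ exactly once in $S$. Its inverse $T$ is holomorphic near $S$ and preserves the sign of the imaginary part.

For $\theta=t+i\phi$ with $0\le\phi\le\pi/2$,

$$|U|^2\operatorname{Im}G'=\sum_{b>b'}(b-b')c_bc_{b'}e^{(b+b')t}\sin\big((b-b')\phi\big)\ge0,$$

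because $b-b'<2$. Hence $\operatorname{Im}T'\le0$ on the upper edge. The function $g(y)=\operatorname{Im}T(\log y+i\pi/2)$ is therefore positive, bounded and nonincreasing, and $\gamma=-dg$ is a finite positive measure on $(0,\infty)$.

Now $\Phi'(u)=T(\log u)$ extends to $\operatorname{Re}u>0$, where

$$\operatorname{Im}\Phi'(u)=\frac2\pi\Big[g(\infty)\arg u+\int\arg\frac u{\sqrt{u^2+z^2}}\,d\gamma(z)\Big].$$

Indeed, both sides are bounded harmonic functions with boundary values $\pm g(y)$ at $\pm iy$. The Cauchy–Riemann equations give, for $u>0$,

$$\Phi''(u)=\frac2\pi\Big[\frac{g(\infty)}u+\int\Big(\frac1u-\frac u{u^2+z^2}\Big)d\gamma(z)\Big].$$

The integrand is the Laplace transform of $x\mapsto1-\cos zx\ge0$, so $\Phi''$ is completely monotone.

(iii) Let $B=\{1,b\}$ with $b>3$, and put $\phi=\pi/(b-1)<\pi/2$. Then

$$U(t+i\phi)=e^{i\phi}(c_1e^t-c_be^{bt}).$$

The bracket is positive up to the point $t_0$ where it is maximal, and $U'(t_0+i\phi)=0$. Join the real axis to $t_0+i\phi$ by a vertical segment far to the left followed by a horizontal one. Along this path $\operatorname{Re}U>0$. If $\Phi''$ were completely monotone, it would be holomorphic on the right half-plane. The identity $\Phi''(U)\,U'=1$ would then continue along the path to a zero of $U'$, which is impossible.

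For a larger set $B$, let the weights of all points but the two extreme ones tend to zero. If all these models were Hilbertian, their limit would be too. ■

## 4. Tangent Models at the Boundary of the Polytope

We now attach Poisson models to $(A,w)$ and show that their kernels are limits of $k_\beta$.

**Definition 5** *A* cut *is an affine function $\alpha$ such that $A_+=\{a\in A:\alpha(a)>0\}$ is not empty. Put $A_0=\{a\in A:\alpha(a)=0\}$. Let $\pi$ be an affine map onto a vector space whose zero set is $L=\operatorname{aff}A_+$, and let $B_\alpha=\pi(A_0\setminus L)$.*

*A* tangent model *is the Poisson model on a nonempty set $B_\alpha$, taken in its linear span, with weights*

$$\lambda_b=\sum_{a\in A_0,\ \pi a=b}w_ae^{g(a)}$$

*for some affine function $g$. The set $A$* splits *if every $B_\alpha$ lies on linearly independent rays.*

There are finitely many pairs $(A_+,A_0)$, so splitting is a finite condition. It does not involve $\nu$.

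**Proposition 6** *For every tangent model there are affine maps $\eta_\beta$ such that, for all $u,u'\in\mathcal C^\circ$, the points $\eta_\beta(u),\eta_\beta(u')$ belong to $P$ for large $\beta$ and*

$$\lim_{\beta\to\infty}k_\beta(\eta_\beta(u),\eta_\beta(u'))=e^{-J_\Phi(u,u')}.$$

**Proof** Place the origin at a point of $A_+$, so that $\pi$ is linear, and let $\pi^-$ be a linear right inverse of $\pi$. Put $\lambda^\beta_a=w_ae^{g(a)+t\alpha(a)}$, with $t\to\infty$ chosen so that $\sum_a\lambda^\beta_a=\beta$. These weights tend to infinity on $A_+$, equal constants $\lambda_a$ on $A_0$, and tend to zero elsewhere. Define

$$\beta\,\eta_\beta(u)=\sum_a\lambda_a^\beta a+\pi^-\big(u-\nabla\kappa(0)\big).$$

Up to an affine function of $\eta$, which does not affect the kernel, $\beta\chi(\eta)$ equals

$$\Psi_\beta(\eta)=\min\Big\{\sum_a d(q_a,\lambda_a^\beta):q\ge0,\ \sum_a q_a=\beta,\ \sum_a q_aa=\beta\eta\Big\}.$$

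It suffices to show that $\Psi_\beta(\eta_\beta(u))\to\Phi(u)$. Let $\theta=\nabla\Phi(u)$.

For the upper bound, put $\Delta_a=\lambda_a(e^{\theta\cdot\pi a}-1)$ on $A_0$, and $\Delta_a=0$ where $\alpha<0$. Since $A_+$ affinely spans $\ker\pi$, we can choose $\Delta_a$ on $A_+$, independently of $\beta$, so that $q=\lambda^\beta+\Delta$ satisfies both equality constraints. This vector is positive for large $\beta$. Its cost is $\Phi(u)$ on $A_0$ and tends to zero elsewhere.

For the lower bound, use $d(x,\lambda)\ge zx-\lambda(e^z-1)$ with $z=\theta\cdot\pi a$. Every feasible $q$ costs at least

$$\theta\cdot\pi(\beta\eta_\beta(u))-\sum_a\lambda_a^\beta(e^{\theta\cdot\pi a}-1),$$

which tends to $\theta\cdot u-\kappa(\theta)=\Phi(u)$. ■

Conversely, every limit of expected counts comes from a cut.

**Lemma 7** *Let $\xi_n\in P^\circ$ and $\beta_n\to\infty$, and suppose that $\beta_np_a(\xi_n)\to\lambda_a\in[0,\infty]$ for all $a$. Then there is a cut with $A_+=\{\lambda_a=\infty\}$ and $A_0=\{0<\lambda_a<\infty\}$. On $A_0$ we have $\lambda_a=w_ae^{g(a)}$ for an affine function $g$.*

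**Proof** Write $\beta_np_a(\xi_n)=w_ae^{\alpha_n(a)}$ with $\alpha_n$ affine. The restrictions of $\alpha_n$ to $\{0<\lambda_a<\infty\}$ converge, so they extend to affine functions $g_n$ converging to some $g$. Take $\alpha=\alpha_n-g_n$ for one large $n$. ■

## 5. Characterization of Asymptotically Positive Definite Models

To prove that tangent models are the only obstruction, we describe the geometry of split sets, deduce the local behaviour of $k_\beta$, and glue the local approximations. The constants $c,C>0$ do not depend on $\beta$.

### 5.1 Geometry of Split Sets

**Lemma 8** *Suppose that $A$ splits.*

*(a) For every cut and every set of its rays, possibly empty, the preimage under $\pi$ of their span is the affine hull of a face of $P$.*

*(b) Let $\pi$ be the quotient map by the affine hull of a proper face. Then $\pi(A)$ contains a basis in which all its other nonzero points have nonnegative coordinates with sum greater than 1. In particular, $P$ is simple.*

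*(c) Let $F\ne F'$ be facets and $a\in A\setminus(F\cup F')$. Then $p_a(\xi)=o\big(\sqrt{\ell_F(\xi)\ell_{F'}(\xi)}\big)$ as $\ell_F(\xi)+\ell_{F'}(\xi)\to0$ with $\xi\in P^\circ$.*

**Proof** (a) Start with the empty set of rays, and assume $L\neq\mathbb R^s$. Maximize $t$ over pairs $(t,m)$, with $m$ a linear form, subject to

$$\alpha(a)+t\le m(\pi a)\quad\text{for all }a\in A\setminus L.$$

The pair $(0,0)$ is feasible. Suppose that the maximum is finite. At an optimum, linear programming duality puts $0$ in the convex hull of the vectors $\pi a$ whose constraints are active. These vectors form $B_{\alpha'}$ for the cut $\alpha'=\alpha+t-m\circ\pi$, which has the same $L$ because $t\ge0$. This contradicts splitting. Hence $t$ is unbounded, some $m$ is positive on $\pi(A\setminus L)$, and $L$ is the affine hull of a face.

For a general set of rays, apply this case to $\alpha+\varepsilon\,m\circ\pi$, where $\varepsilon>0$ is small and $m$ is positive on the chosen rays and zero on the others.

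(b) The linear forms that are at least 1 on $\pi(A)\setminus\{0\}$ make up a nonempty polyhedron containing no line. Let $m$ be one of its vertices and let $\alpha=1-m\circ\pi$. The set $B_\alpha$ spans the quotient and lies in $\{m=1\}$, so by splitting it is a basis. By (a), each coordinate hyperplane comes from a facet, so the coordinates are nonnegative on $\pi(A)$. Their sum is $m$.

(c) The value $\ell_F(\xi)$ is comparable to the mass that $p(\xi)$ gives to $A\setminus F$. Thus $p_a\le C\min(\ell_F,\ell_{F'})$, and it suffices to prove $p_a=o(\max(\ell_F,\ell_{F'}))$. Otherwise, Lemma 7 applied to a subsequence with $\beta_n=1/p_a(\xi_n)$ gives a cut with $a\in A_0$ and $A_+\subset F\cap F'$. By (a), the sets $A_+$ and $A_+\cup\{a\}$ span faces of consecutive dimensions. The first lies in both facets and the second in neither, which is impossible in a simple polytope. ■

**Lemma 9** *Suppose that $A$ splits, and let $\eta_*\in P$. Choose affine coordinates in which $x_1,\dots,x_r$ are the functions $\ell_F$ vanishing at $\eta_*$. Put $\sigma_i(\xi)=\sum_ap_a(\xi)a_i^2$ for $i\le r$. Then $c\,\xi_i\le\sigma_i(\xi)\le C\xi_i$, and as $\xi\to\eta_*$ in $P^\circ$,*

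$$\nabla^2\chi(\xi)[v]=(1+o(1))\Big(\sum_{i\le r}\frac{v_i^2}{\sigma_i(\xi)}+Q(v)\Big)\tag{3}$$

*uniformly in $v$, where $Q$ is a positive definite form in $v_{r+1},\dots,v_s$.*

**Proof** The bounds on $\sigma_i$ hold because $A$ is finite and $a_i\ge0$. Let $V$ be the covariance matrix of $p(\xi)$. For distinct $i,j\le r$ and for $k>r$,

$$V_{ii}\sim\sigma_i,\qquad V_{ij}=o(\sqrt{\sigma_i\sigma_j}),\qquad V_{ik}=O(\sigma_i),$$

the second estimate being a consequence of Lemma 8(c). The block of indices above $r$ tends to the covariance of $p(\eta_*)$ within its face, which is nonsingular. Rescale the first $r$ coordinates by $\sqrt{\sigma_i}$ and invert. ■

By compactness, $\nabla^2\chi$ is comparable on $P^\circ$ to the Hessian of $\sum_F\ell_F\log\ell_F$. For smooth toric varieties this boundary behaviour is familiar from Guillemin (1994).

Put $\iota(\eta)=\big(\sqrt{\beta\ell_F(\eta)}\big)_F$. For $x,x'>0$ we have $\bar t(x+x')\le(1-t)x+tx'\le x+x'$, and $(x-x')^2/(x+x')$ is comparable to $(\sqrt x-\sqrt{x'})^2$. Hence, for interior points,

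$$\beta\,\bar t\,\nabla^2\chi(\eta_t)[\eta'-\eta]\le C|\iota(\eta)-\iota(\eta')|^2,\tag{4}$$

$$c\,|\iota(\eta)-\iota(\eta')|^2\le\beta J_\chi(\eta,\eta')\le C|\iota(\eta)-\iota(\eta')|^2.\tag{5}$$

The bounds (5) extend to $P$ by continuity.

### 5.2 Local Limits

**Proposition 10** *Suppose that all tangent models are Hilbertian. Let $\beta\to\infty$ along a sequence, and let $\eta^1,\dots,\eta^N\in P$ depend on $\beta$, with images under $\iota$ at bounded mutual distances. Then every limit point of the matrices $[\beta J_\chi(\eta^j,\eta^k)]$ is n.d.*

**Proof** By Proposition 3, $A$ splits. By continuity we may take the points in $P^\circ$. Let $Y$ be their convex hull and $\bar\eta$ their barycenter. The diameter of $\iota(Y)$ is bounded. Passing to a subsequence, $Y$ shrinks to a point $\eta_*$ and $\lambda_a^\beta=\beta p_a(\bar\eta)$ converges in $[0,\infty]$ for every $a$.

Use the cut of Lemma 7 and the coordinates of Lemma 9. Let $I$ be the set of $i\le r$ for which $\beta\bar\eta_i$ stays bounded. It indexes the facets containing $A_+$, so by Lemma 8(a) we may take $\pi=(x_i)_{i\in I}$.

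For $\xi\in Y$ put $\tau=\nabla\chi(\xi)-\nabla\chi(\bar\eta)$. If $l\notin I$, then (3) gives $\partial_l^2\chi=o(\beta)$ on $Y$. Integrating along the segment from $\bar\eta$ to $\xi$, the Cauchy–Schwarz inequality and (4) yield

$$|\tau_l|\le o(\sqrt\beta)\int_0^1(\beta\bar t)^{-1/2}dt=o(1).$$

The points with $\pi a=0$ have total mass tending to 1 under both $p(\xi)$ and $p(\bar\eta)$. Therefore, uniformly on $Y$,

$$\beta p_a(\xi)=(1+o(1))\,\lambda_a^\beta\exp\sum_{i\in I}\tau_ia_i.\tag{6}$$

Insert (3) in (2). Up to $o(1)$, this writes $\beta J_\chi(\eta^j,\eta^k)$ as the sum of $\frac\beta4Q(\eta^j-\eta^k)$, which is n.d., and of the bounded terms

$$J^{(i)}_{jk}=\int_0^1\bar t\;\frac{(\beta\eta^j_i-\beta\eta^k_i)^2}{\beta\sigma_i(\xi_t)}\,dt,\qquad \xi_t=(1-t)\eta^j+t\eta^k,\quad i\le r.$$

Suppose first that $i\notin I$. Then $\beta\sigma_i\to\infty$ on $Y$, while the points with $\pi a\ne0$ contribute $O(1)$ to it. By (6), $\sigma_i(\xi)\sim\sigma_i(\bar\eta)$ uniformly on $Y$. So $J^{(i)}$ is a matrix of squared Euclidean distances up to $o(1)$.

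Suppose now that $i\in I$. Passing to a further subsequence, let $\beta\eta^j_i\to y_j$. If $y_j=y_k=0$, then $J^{(i)}_{jk}\to0$, since the integrand is at most $C\beta(\eta_i^j+\eta_i^k)$. Otherwise put

$$\kappa_\beta(z)=\sum_a\lambda_a^\beta(e^{za_i}-1),$$

summing over the points $a$ for which $\pi a$ lies on the positive $i$th axis. By Lemma 8(c), points with two nonzero coordinates in $I$ satisfy $\beta p_a(\xi)\to0$. Thus (6) gives

$$\beta\xi_i=\kappa_\beta'(\tau_i)+o(1),\qquad\beta\sigma_i(\xi)=\kappa_\beta''(\tau_i)+o(1).$$

The functions $\kappa_\beta$ converge, with their derivatives, to the function $\kappa$ of the $i$th ray of a tangent model. This ray is not empty, because $\beta\bar\eta_i$ has a positive limit. Let $\Phi$ be its Legendre transform.

Take $\xi=\xi_t$ with $0<t<1$, and let $y=(1-t)y_j+ty_k>0$. Since $\kappa'_\beta$ is increasing, $\tau_i\to\Phi'(y)$, and so $\beta\sigma_i(\xi_t)\to1/\Phi''(y)$. By (4) and dominated convergence, $J^{(i)}_{jk}\to J_\Phi(y_j,y_k)$. This matrix is n.d. by hypothesis and by continuity of $\Phi$ at $0$. ■

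### 5.3 The Criterion

**Theorem 11** *For an exponential family on a finite set, the following are equivalent:*

*(i) the model is asymptotically p.d.;*

*(ii) $\liminf_{\beta\to\infty}\delta_\beta=0$;*

*(iii) $A$ splits, and $\Phi''$ is completely monotone on every ray of every tangent model.*

*If these conditions fail, no $k_\beta$ is p.d. Moreover, there are then $N$ and $c>0$ such that, for every large $\beta$, some $N\times N$ Gram matrix of $k_\beta$ has an eigenvalue below $-c$.*

**Proof** By Propositions 3 and 4(i), condition (iii) says that every tangent model is Hilbertian. Suppose that one is not. Then $e^{-tJ_\Phi}$ is not p.d. for some $t>0$. Adding $\log t$ to $g$ gives another tangent model, with Legendre transform $t\Phi(\cdot/t)$, so we may assume $t=1$. Proposition 6 then provides the stated Gram matrices. They force $\delta_\beta\ge c/N$ for large $\beta$, so (ii) fails. If some $k_\beta$ were p.d., all its powers $k_{n\beta}$ would be, which is also excluded.

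As (i) implies (ii), it remains to deduce (i) from (iii). We glue with a randomly shifted grid, a device used for kernels by Rahimi and Recht (2007). Let $n$ be the number of facets, and fix an integer $M$. Divide $\mathbb R^n$ into cubic cells of side $1/M$. For each cell that meets $\iota(P)$, choose one point of $P$ mapped into it. Write $\hat\eta$ for the point chosen for the cell of $\iota(\eta)$. A *block* is a cube of side $M$ made of cells.

Proposition 10 and a subsequence argument show that, for large $\beta$, every block has the following two properties.

1. The Gram matrix of its chosen points, of size at most $M^{2n}$, has no eigenvalue below $-1/M$.
2. If $\iota(\eta)$ and $\iota(\eta')$ lie in the block, then $|k_\beta(\eta,\eta')-k_\beta(\hat\eta,\hat\eta')|\le C/M$.

For the second property, note that $\sqrt{\beta J_\chi(\eta,\hat\eta)}\le C/M$ by (5), and that $\sqrt{\beta J_\chi}$ satisfies the triangle inequality in the limit. The constant does not depend on $M$.

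There are $M^{2n}$ grids of blocks. Let $\rho(\eta,\eta')$ be the fraction of them that put $\iota(\eta)$ and $\iota(\eta')$ in one block, and set

$$K(\eta,\eta')=\rho(\eta,\eta')\Big(k_\beta(\hat\eta,\hat\eta')+\frac1M\mathbf 1_{\hat\eta=\hat\eta'}\Big).$$

By the first property, $K$ is an average of block diagonal p.d. kernels. With $z=|\iota(\eta)-\iota(\eta')|$, we have $1-\rho\le n(z+1)/M$, and $k_\beta\le e^{-cz^2}$ by (5). Together with the second property, this gives $|K-k_\beta|\le C/M$. Since $M$ is arbitrary, $\delta_\beta\to0$. ■

**Corollary 12** *The model is asymptotically p.d. for every base measure $\nu$ if and only if $A$ splits and every ray of every $B_\alpha$ has spread at most 3. If $A$ does not split, the model is asymptotically p.d. for no base measure.*

**Proof** As $\nu$ varies, the weights on a given $B_\alpha$ take all positive values. Apply Theorem 11 and Proposition 4. ■

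## 6. Lattice, Graphical and Polygonal Models

We now evaluate the criterion on several classes of models. Call $A$ *regular* if at each vertex of $P$ there are affine coordinates, centered at that vertex, in which

$$\{e_1,\dots,e_s\}\subset A\subset\big(\{0\}\cup[1,\infty)\big)^s .$$

Every one-dimensional set is regular, including the example of Section 2.2.

**Proposition 13** *Regular sets give asymptotically p.d. models for every $\nu$. The marginal polytopes of asymptotically p.d. models are exactly the simple polytopes.*

**Proof** Given a cut, use the coordinates at a vertex where it is maximal. After scaling, $\alpha=1-\sum m_ix_i$ with $m_i\ge0$, and $L$ is spanned by the $e_i$ with $m_i<1$. A point $a\in A_0\setminus L$ has $a_i\ge1$ for some $i$ with $m_i\ge1$. The equation $\sum m_ja_j=1$ then forces $\pi a=\pi e_i$. So $A$ splits and all spreads equal 1.

Simplicity is necessary by Theorem 11 and Lemma 8(b). Conversely, let $P$ be simple. At each vertex $v$, let $(e_i)$ be the basis dual to the linear parts of the $\ell_F$ vanishing at $v$. Let $A$ consist of all vertices $v$ and all points $v+\varepsilon e_i$. For small $\varepsilon$, every $\ell_F/\varepsilon$ maps $A$ into $\{0\}\cup[1,\infty)$, so $A$ is regular. ■

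If $e^{t\chi}$ is the Laplace transform of a positive measure for some $t>0$, then $k_{t/2}$ is p.d. Hence $P$ must be simple, as announced in the introduction.

### 6.1 Lattice Models

A set $A\subset\mathbb Z^s$ is *very ample* if, at each vertex $v$, every lattice point of the cone generated by $P-v$ is a sum of elements of $A-v$. When $A$ affinely generates the lattice, this means that its toric variety is normal. The set of all lattice points of a lattice polygon is an example.

The polytope $P$ is *Delzant* if the primitive edge vectors at each vertex form a basis of $\mathbb Z^s$. For very ample $A$, this means that the variety is smooth (Cox et al., 2011, Chapter 2).

**Theorem 14** *Let $A$ be very ample and $\nu$ arbitrary. The model is asymptotically p.d. if and only if $P$ is Delzant.*

**Proof** If $P$ is Delzant, the primitive edge vectors at $v$ are indecomposable in their cone, so they belong to $A-v$. Thus $A$ is regular.

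Conversely, suppose that $A$ splits. Center at a vertex, use the facets through it as coordinate hyperplanes, and call the lattice $\Lambda$. For a nonempty set $I$ of coordinates, let $\pi_I$ be the projection on them and let $\Lambda_I=\pi_I\Lambda$. Let $(b_i^I)_{i\in I}$ be the basis of Lemma 8(b), which lies along the axes.

A nonnegative point of $\Lambda_I$ lifts to a nonnegative point of $\Lambda$, by adding lattice vectors along the other axes. It is therefore a sum of points of $\pi_I(A)$. By Lemma 8(b), the simplex with vertices $0$ and the $b_i^I$ contains no other point of $\Lambda_I$.

An empty lattice triangle is unimodular, so $b_i^I$ and $b_j^I$ generate all points of $\Lambda_I$ in their plane. Forgetting $x_j$ maps these points onto the points of $\Lambda_{I\setminus\{j\}}$ on the $i$th axis. Hence $x_i(b_i^I)=x_i(b_i^{I\setminus\{j\}})$. Descending from $\{1,\dots,s\}$ to $\{i\}$ gives

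$$x_i(\Lambda)=\mathbb Z\,x_i\big(b_i^{\{1,\dots,s\}}\big)\quad\text{for every }i.$$

So the edge vectors $b_i^{\{1,\dots,s\}}$ form a basis of $\Lambda$. ■

### 6.2 Binary Features and Graphical Models

A *hierarchical model* on finitely many variables, each with at least two states, is given by a family of incomparable sets of variables, called generators. Its features span, together with the constants, the sums of functions that each depend on one generator. In a graphical model the generators are the maximal cliques.

**Corollary 15** *A model with $\{0,1\}$-valued features is asymptotically p.d. if and only if $P$ is a product of simplices. A hierarchical model is asymptotically p.d. if and only if its generators are disjoint.*

**Proof** With binary features, every point of $A$ is a vertex. Kaibel and Wolff (2000) proved that every simple $0/1$-polytope is a product of simplices. Conversely, the vertex set of such a product is regular. This proves the first claim, and covers disjoint generators.

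A hierarchical model admits binary features. Suppose that its polytope is a product of simplices. The span of the features and constants is then $\mathcal A_1+\dots+\mathcal A_k$, where $\mathcal A_j$ is the algebra of functions of the $j$th factor. A sum of nonconstant functions of different factors takes at least three values, so each indicator in the span lies in a single $\mathcal A_j$.

The indicators depending on one generator are closed under products, so they all lie in the same $\mathcal A_j$. Two overlapping generators share a nonconstant indicator, and hence share this algebra. It then contains all functions of their union, which must therefore lie in one generator. This contradicts incomparability. ■

In particular, for the graphical model of a path on three variables, Gram matrices of a fixed size keep a negative eigenvalue bounded away from zero as $\beta\to\infty$.

### 6.3 Polygons

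The constant 3 is visible on four points.

**Corollary 16** *Let $A$ be the vertex set of a convex polygon with at least four vertices, and let $\nu$ be arbitrary. The model is asymptotically p.d. if and only if, for each side, the two vertices next to that side have distances to its line that differ by a factor of at most 3.*

**Proof** For any cut, $A_+$ is a run of consecutive vertices and $A_0$ consists of neighbours of that run. A run of one vertex gives independent rays with one point each. A run of three or more gives an empty $B_\alpha$. A side gives one ray carrying at most the two stated distances, and both occur for the cut through the two neighbours. Apply Theorem 11 and Proposition 4. ■

For a trapezoid, the only ratio that can differ from 1 is the ratio of its parallel sides.

## 7. Uniform Laplace Approximation through a Corrected Prior

For regular sets, the approximating kernel can be taken to be a Bayesian mixture, as in the original derivation of (1). We correct Jeffreys' prior near each facet, following the idea of Xie and Barron (2000). The correction is a form of the Landau law, the dual of the Poisson family (Letac, 2022). Related boundary asymptotics on smooth toric varieties appear in Song and Zelditch (2010).

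Binet's formula, in its half-shifted form, reads

$$R(x):=\frac{\sqrt{2\pi}\,x^xe^{-x}}{\Gamma(x+\frac12)}=\exp\int_0^\infty e^{-xt}\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)\frac{dt}t .$$

Thus $R$ is completely monotone, finite at $0$, and tends to 1. We may write $R(x)=\int_{(0,1]}y^xd\gamma(y)$ with $\gamma$ finite and $\gamma(\{1\})=1$. The function

$$\varrho(\lambda)=\int y^{-1/2}e^{\lambda-\lambda/y}\,d\gamma(y)$$

is finite on $(0,\infty)$ and decreases to 1. Let $D(\eta\|\xi)=\chi(\eta)-\chi(\xi)-\nabla\chi(\xi)\cdot(\eta-\xi)$, which is the Kullback–Leibler divergence between $p(\eta)$ and $p(\xi)$.

**Theorem 17** *Let $A$ be regular, and scale each $\ell_F$ so that its least positive value on $A$ is 1. On $P^\circ$ put*

$$\omega_\beta(d\xi)=\Big(\frac\beta{2\pi}\Big)^{s/2}\sqrt{\det\nabla^2\chi(\xi)}\;\prod_F\varrho(\beta\ell_F(\xi))\,d\xi .$$

*Then $\int e^{-\beta D(\eta\|\xi)}\omega_\beta(d\xi)\to1$ uniformly in $\eta\in P$. For very ample $A$, positive measures with this property exist if and only if $P$ is Delzant.*

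**Proof** For $x\ge0$ let

$$j(t,x)=\int_0^\infty e^{-t\,d(x,\lambda)}\varrho(\lambda)\frac{d\lambda}{\sqrt{2\pi\lambda}}.$$

The gamma integral gives $j(1,x)=1$. Without the factor $\varrho$, the integral equals $t^{-1/2}/R(tx)\le t^{-1/2}$. Splitting at $\lambda=1$ and using $j(1,0)=1$, we get $j(\frac12,x)\le e+\sqrt2\,\varrho(1)$. Since $j$ is decreasing and log-convex in $t$, it follows that $j(1\pm\varepsilon,x)=1+O(\varepsilon)$ uniformly in $x$.

By compactness it suffices to treat sequences with $\beta\to\infty$ and $\eta\to\eta_*$. Use the regular coordinates at a vertex of the smallest face containing $\eta_*$, numbered as in Lemma 9. As $\xi\to\eta_*$, the probability $p_0(\xi)$ stays bounded below. So all $e^{\theta_l}$ are bounded, and $e^{\theta_i}\to0$ for $i\le r$. For such $i$ we get $p_a=o(p_{e_i})$ whenever $a_i>1$, and thus $\sigma_i\sim\xi_i$ in (3).

On a small convex neighbourhood $W$ of $\eta_*$, the divergence $D$ is therefore within a factor $1\pm\varepsilon$ of

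$$D_*(\eta\|\xi)=\sum_{i\le r}d(\eta_i,\xi_i)+\tfrac12Q(\eta-\xi).$$

For large $\beta$, the measure $\omega_\beta$ is, on $W$, within a factor $1+O(\varepsilon)$ of

$$\omega_*=\Big(\frac\beta{2\pi}\Big)^{s/2}\sqrt{\det Q}\,\prod_{i\le r}\frac{\varrho(\beta\xi_i)}{\sqrt{\xi_i}}\,d\xi,$$

which we define on $(0,\infty)^r\times\mathbb R^{s-r}$. For this product measure,

$$\int e^{-t\beta D_*}d\omega_*=t^{-(s-r)/2}\prod_{i\le r}j(t,\beta\eta_i).$$

This is $1+O(\varepsilon)$ at $t=1\pm\varepsilon$, and bounded at $t=\frac12$.

Outside $W$, both $D$ and $D_*$ are bounded below by a positive constant, for $D$ by Pinsker's inequality. The tail of the $\omega_*$ integral vanishes by the bound at $t=\frac12$. The tail of the $\omega_\beta$ integral vanishes because $\omega_\beta$ has mass $O(\beta^{s/2})$, as one sees by covering $P$ with finitely many such neighbourhoods. Letting $\varepsilon\to0$ proves the first claim.

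Finally, let $\omega_\beta$ be any positive measures with the stated property. Since $\chi(\eta)-D(\eta\|\xi)$ is affine in $\eta$, the kernel

$$k_\beta(\eta,\eta')\int e^{-2\beta D\left(\frac{\eta+\eta'}2\big\|\xi\right)}\omega_{2\beta}(d\xi)$$

is a positive mixture of rank one kernels. It is uniformly close to $k_\beta$, so Theorem 14 applies. ■

## 8. Conclusion

On a finite set, whether a large $\beta$ makes the projected entropy kernel nearly positive definite is decided at the boundary of the marginal polytope. The rare counts must separate into independent one-dimensional Poisson models, and each of these is admissible for all weights exactly when its spread is at most 3. For normal toric models this amounts to smoothness, and a corrected Jeffreys prior then makes Laplace's approximation uniform.

Our results leave three questions open. We give only a necessary condition for $k_\beta$ to be exactly p.d. Our negative eigenvalues are obtained on measures with real weights, and we do not know whether they persist on empirical measures of exactly $\beta$ points. Finally, features with infinitely many values produce other boundary limits, which remain to be classified.
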